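# When Is Discovery as Cheap as Verification? A Classification for Noisy Bimatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A candidate equilibrium of a $k\times k$ game can be checked, up to an accuracy margin, with $O(k)$ noisy payoff queries. We characterize the payoff structures under which finding one costs no more. Split a bimatrix game into its common part $(A+B)/2$ and its competitive part $(A-B)/2$. Let each part range over a closed hereditary family of bounded matrices, enlarged by bounded linear combinations of $r$ members and a bounded rank-$r$ term, for a fixed $r\ge44$. Under unit-variance Gaussian queries, at fixed confidence and sufficiently small fixed accuracy, three cases occur. If the common family has bounded approximate rank, discovery costs $\Theta(k)$ when the competitive family has finite fat-shattering dimension at every scale, and $\Theta(k\log\log k)$ when it does not. Otherwise the cost lies between $\Omega(k^2)$ and $O(k^2\log k)$. For unrestricted bimatrix games we obtain the exact minimax law $\Theta(\varepsilon^{-2}[k^2\log k+k\log(1/\delta)])$ for all $k\ge2$, $\varepsilon\le10^{-13}$ and $\delta\le1/4$.

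## 1 Introduction

When payoffs are available only through noisy simulation, checking an equilibrium and finding one are different statistical tasks. Anonymous (2026) compared them for zero-sum games at fixed small accuracy. Verification takes $O(k)$ queries, discovery can take $\Omega(k\log\log k)$, and a fixed rank bound brings discovery back to $\Theta(k)$.

Rank is only one sufficient condition, and it is fragile. Passing a low-rank score through a nonlinear link can destroy it. The cost of losing structure is also far higher once the players share some interests. Verification remains linear in general-sum games, but discovery needs $k^{2-o(1)}$ queries even without noise (Göös & Rubinstein, 2018). *Exactly which payoff structures make discovery as cheap as verification, and what does discovery cost under the others?*

We answer this for hereditary structures that allow bounded combinations. The answer imposes a different condition on each part of the game. The competitive part must have finite fat-shattering dimension, the condition that characterizes statistical learnability. The common part must satisfy the much stronger condition of bounded approximate rank. Violating only the first condition costs a factor $\log\log k$. Violating the second costs a factor of at least $k$.

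**Main contributions.** All results concern bounded games and count expected Gaussian queries. Computation is not charged.

- **The exact cost of discovery in bimatrix games.** For $\varepsilon\le10^{-13}$, the minimax cost is $\Theta(\varepsilon^{-2}[k^2\log k+k\log(1/\delta)])$ (Theorem 3.1). At fixed confidence, no adaptive policy improves on estimating the entire table uniformly by more than a constant factor. Even the logarithm from the union bound is necessary.
- **Learnability suffices in zero-sum games.** At fixed accuracy, averaging independent runs of self-play with random action priorities takes $O(k\log(2D/\delta))$ queries, where $D$ measures the entropy of the responses (Theorem 4.1). Finite fat-shattering dimension makes $D$ bounded, whatever the rank.
- **A classification.** Within the classes described in the abstract, discovery is linear if and only if both conditions hold (Theorem 5.1). No rate lies strictly between $k$ and $k\log\log k$, or strictly between $k\log\log k$ and $k^2$.

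**Connection to the discovery–verification gap.** The classification shows where the two main results of Anonymous (2026) stop. In zero-sum games, their linear rate extends from fixed rank to every learnable structure. Their lower bound applies to every other structure, once bounded combinations are allowed, and it is tight.

## 2 Model and Verification

### 2.1 Observations and Objective

The players maximize $x^\top Ay$ and $x^\top By$ over mixed strategies $x,y\in\Delta_k$, where $A,B\in[-1,1]^{k\times k}$ are unknown. A query to $(i,j)$ returns a fresh sample of $\mathcal N((A_{ij},B_{ij}),I_2)$. A pair is an $\varepsilon$-equilibrium if both regrets
$$R_1=\max_i(Ay)_i-x^\top Ay,\qquad R_2=\max_j(B^\top x)_j-x^\top By$$
are at most $\varepsilon$. Write $C=(A+B)/2$ and $Z=(A-B)/2$. For a single matrix $G$, put $\operatorname{Gap}_G(x,y)=\max_i(Gy)_i-\min_j(G^\top x)_j$.

For a class $\mathcal G$, let $\mathcal M_k(\mathcal G;\varepsilon,\delta)$ be the least worst-case expected cost of a policy that returns an $\varepsilon$-equilibrium with probability at least $1-\delta$ on each $k\times k$ game in $\mathcal G$. We omit $\mathcal G$ for the unrestricted class. Throughout, $k\ge2$ and $0<\delta\le1/4$.

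### 2.2 Checking a Candidate

Given $k$ arms with $O(1)$-subgaussian observations, $O(k\eta^{-2}\log(1/\alpha))$ samples estimate the largest mean within $\eta$, with failure probability $\alpha\le1/4$. One runs median elimination (Even-Dar et al., 2006) and then samples the selected arm afresh. We call this a *scan*.

As in Lemma 2.1 of Anonymous (2026), two scans and two scalar estimates give both regrets of a fixed pair within $\varepsilon/4$. The resulting verifier uses $O(k\varepsilon^{-2}\log(1/\alpha))$ queries. Except with probability $\alpha$, it accepts if both regrets are at most $\varepsilon/4$ and rejects if one exceeds $\varepsilon$.

## 3 Unrestricted Games: The Exact Cost of Discovery

**Theorem 3.1 (Minimax law for bimatrix games).** *With universal constants, for $k\ge2$, $0<\varepsilon\le10^{-13}$ and $0<\delta\le1/4$,*
$$\mathcal M_k(\varepsilon,\delta)=\Theta\!\left(\frac{k^2\log k+k\log(1/\delta)}{\varepsilon^2}\right).$$
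*The lower bound holds even when $A-B$ has rank at most $26$.*

The quadratic cost, without the logarithm, already arises in much simpler games. An *equality matrix* has entries $\mathbf 1\{f(i)=g(j)\}$ for some functions $f,g$.

**Proposition 3.2 (Equality tests suffice).** *For $\varepsilon\le10^{-13}$ and all large $k$, discovery needs $\Omega(k^2\varepsilon^{-2})$ queries on the games with $\operatorname{rank}Z\le26$ and*
$$C=R+2\cdot10^{10}\varepsilon\,(E_1+\dots+E_{22}),$$
*where the $E_l$ are equality matrices and $R\in[-1,1]^{k\times k}$ has rank at most $26$.*

**Proof idea. Step 1: a game solved only at the end of a path.** The row player guesses the column player's position and points one step forward or back. The column player follows the pointer. Pointing forward is best against a concentrated opponent, and pointing back against a more dispersed one. Against a very dispersed opponent the row player rests, which sends the column player to the start. Every behavior is unstable except at the last position (Appendix A).

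**Step 2: fold the path.** A path of length $k$ gives only the quadratic bound. We therefore fit a path of length $k^{1+\Omega(1)}$ into $k$ actions by reusing each action at many positions. Each player is forced to mix over two actions. A girth condition then ensures that every equilibrium of the folded game comes from a single place on the path (Appendix B).

**Step 3: noise conceals many links.** Consecutive blocks of the path are joined by unknown links. After a small multiple of $\varepsilon^{-2}\log k$ samples of every cell, far more than $k$ links still look exactly like absent ones. The learner must find a constant fraction of these to locate the end. That requires further samples from a constant fraction of the table (Appendix C).

## 4 Zero-Sum Games: Self-Play with Random Priorities

Say that $G$ has *response entropy* at most $D$ at scale $\kappa$ if the following holds for both $G$ and $G^\top$. For every nonempty set $U$ of rows, the set $\{(Gy)_U:y\in\Delta_k\}$ is covered by $\exp(D|U|^{1/4})$ sup-norm balls of radius $\kappa$.

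**Theorem 4.1 (Entropy bounds the overhead).** *Let $0<\varepsilon\le1$ and $D\ge1$. Suppose $G\in[-3,3]^{k\times k}$ has response entropy at most $D$ at scale $\varepsilon/50$. Suppose each query returns a fresh unbiased sample of an entry, with subgaussian variance proxy at most $4$. A policy given $D$ finds a pair with $\operatorname{Gap}_G\le\varepsilon$, with probability at least $1-\delta$, using $O_\varepsilon(k\log(2D/\delta))$ expected queries.*

**Remark 4.2 (Why no union bound over actions is paid).** Each action draws a heavy-tailed priority of constant mean, and actions of higher priority are explored more. A large set of profitable deviations would probably contain an action of high priority, and such an action is unlikely to be overlooked. The probabilities $p_i$ that one run overlooks action $i$ therefore satisfy $\sum_ip_i^8=O_\varepsilon(D^8)$, independently of $k$. Averaging $O_\varepsilon(\log(2D/\delta))$ runs then protects against every action at once (Appendix D).

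A common part of small approximate rank can be removed at constant cost.

**Proposition 4.3 (Reduction to zero-sum games).** *Suppose $C$ is within $\varepsilon/84$, entrywise, of a matrix of rank at most $r'$. Given $r'$, an $\varepsilon$-equilibrium can be found with $O_{\varepsilon,r'}(1)$ scans and $O_{\varepsilon,r'}(1)$ solutions, to gap $\varepsilon/21$, of zero-sum games $Z+a\mathbf 1^\top-\mathbf 1b^\top$ with $a,b\in[-1,1]^k$. Three queries give a sample of an entry of such a game, with the noise bound of Theorem 4.1.*

## 5 The Classification of Payoff Structures

A *structure* is a nonempty family $\mathcal F$ of finite matrices with entries in $[-1,1]$. It must be closed under deleting, repeating and permuting rows and columns, and under entrywise limits.

- $\mathcal F$ has **bounded approximate rank** if, for each $\eta>0$, all its members are entrywise within $\eta$ of matrices of uniformly bounded rank.
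- $\mathcal F$ is **learnable** if, for each $\gamma>0$, the sets of rows that its members $\gamma$-shatter have bounded size. A matrix $M$ $\gamma$-shatters $U$ if there are levels $\lambda_i$ such that every $\sigma\in\{\pm1\}^U$ has a column $j$ with $\sigma_i(M_{ij}-\lambda_i)\ge\gamma$ for all $i\in U$.

Let $\mathcal F[r]$ consist of the matrices $R+\sum_{l=1}^r\theta_lM_l$, where $M_l\in\mathcal F$, $|\theta_l|\le1$, and $R$ has rank at most $r$ and entries in $[-1,1]$. Let $\mathcal G_r(\mathcal C,\mathcal Z)$ be the class of games with $C\in\mathcal C[r]$ and $Z\in\mathcal Z[r]$.

**Theorem 5.1 (Three regimes).** *Let $\mathcal C,\mathcal Z$ be structures and fix $r\ge44$. There is $\varepsilon_0>0$, depending on the structures, such that for fixed $\varepsilon\le\varepsilon_0$ and fixed $\delta$ the following rates hold as $k\to\infty$.*

| Common structure $\mathcal C$ | Competitive structure $\mathcal Z$ | $\mathcal M_k(\mathcal G_r(\mathcal C,\mathcal Z);\varepsilon,\delta)$ |
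|---|---|---|
| Bounded approximate rank | Learnable | $\Theta(k)$ |
| Bounded approximate rank | Not learnable | $\Theta(k\log\log k)$ |
| Unbounded approximate rank | Arbitrary | $\Omega(k^2)$ and $O(k^2\log k)$ |

**Remark 5.2 (The two conditions differ).** Consider the matrices $\phi(\langle u_i,v_j\rangle)$, where $\phi:\mathbb R\to[-1,1]$ is any nondecreasing link and the vectors have a fixed dimension of at least two. Consider also the matrices of inner products of vectors in the Euclidean unit ball of any dimension. The closures of both families are learnable. They contain all threshold matrices and all identity matrices, respectively, so their approximate rank is unbounded. Either family permits linear discovery as the competitive part, and forces quadratic discovery as the common part.

**Remark 5.3 (Scope).** The lower bounds use the combinations in $\mathcal F[r]$, so the theorem does not classify the unenlarged families. The last regime is determined only up to a logarithm in general. By Theorem 3.1, its upper end is attained when $\mathcal C$ contains all matrices.

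## 6 Related Work

**Payoff queries.** Anonymous (2026) supplies the question, the verifier, and the two zero-sum lower bounds stated in Appendix F. The standard zero-sum upper bound is $O(k\log k)$ at fixed accuracy (Grigoriadis & Khachiyan, 1995; Bai et al., 2022). For bimatrix games at constant accuracy, Fearnley & Savani (2016) proved a deterministic quadratic lower bound. The best randomized bound we know is the $k^{2-o(1)}$ of Göös & Rubinstein (2018). It also holds for communication, which we do not treat.

**Structure in games.** Kannan & Theobald (2010) introduced the rank of $A+B$ as a computational parameter, and Alon et al. (2013) used its approximate rank. Theorem 5.1 shows that this kind of assumption is necessary for subquadratic discovery in our classes. Hanneke et al. (2021) and Assos et al. (2023) relate learning dimensions to the existence of equilibria and to best-response oracle algorithms.

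**Lower-bound ideas.** Forward motion along a path surrounded by backward motion comes from Hirsch et al. (1989). Babichenko (2016) and Göös & Rubinstein (2018) transfer such constructions to games through quadratic imitation losses. Forcing mixtures by matching pennies and trimming approximate equilibria are standard (Chen et al., 2009). Our switching argument is a relational adversary argument (Aaronson, 2006). Revealing information for free to expose a noise logarithm goes back to Feige et al. (1994).

**Upper-bound ideas.** The analysis of $\sum_ip_i^8$ adapts the argument of Aden-Ali et al. (2024) that independent learners rarely err on the same point. Controlling violated constraints through a random subset follows Clarkson (1995). Each run uses log-barrier mirror descent (Foster et al., 2016).

## 7 Conclusion

For the structured classes studied here, discovery matches verification exactly when the common part has bounded approximate rank and the competitive part is learnable. Without structure, and at small accuracy, discovery costs as much as uniform estimation of the table. It remains open to determine the rate of each structure within the quadratic regime, and to find the corresponding classification for correlated equilibria.

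## A The Path Game

The column player chooses a position $s\in\{0,\dots,L\}$. The row player rests or chooses $(c,\pm)$ with $c\in\{0,\dots,L\}$. Let $\langle t\rangle$ be the distance from $t$ to $12\mathbb Z$, and let $\chi=\mathbf 1\{|c-s|>5\}$. Both players minimize the following losses.

| Row action | Row loss | Column loss |
|---|---|---|
| rest | $3$ | $1400\cdot\mathbf 1\{s\ne0\}$ |
| $(c,-)$ | $1+\langle c-s\rangle^2+200\chi$ | $\langle c-1-s\rangle^2+200\chi$ |
| $(c,+)$ | $2\langle c-s\rangle^2+400\chi$ | $\langle c+1-s\rangle^2+400\chi$ |

Call a mixed pair *tight* if every supported action has expected loss within $1/4$ of its player's best.

**Lemma A.1.** *In every tight pair, the column player plays $L$ with probability one.*

*Proof.* Let $s_-$ and $s_+$ be the smallest and largest supported positions. Put $g(c)=\mathbb E_s[\langle c-s\rangle^2+200\chi]$ and $V=\min_cg(c)$. Call $c$ a *guess* if $(c,+)$ or $(c,-)$ is supported. Comparison with resting gives $g(c)\le9/4$ for every guess, so $\mathbb E_s\chi\le9/800$. Two facts follow.

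First, guesses differ by at most $2$. If $|c-c'|\ge3$, the integrands of $g(c)$ and $g(c')$ sum to at least $5$ for every $s$.

Second, every guess lies in $[s_-,s_+]$. If $c>s_+$, moving to $c-1$ lowers the integrand by at least $1$ when $\chi=0$, and raises it by at most $11$ otherwise. The net gain exceeds $1/4$. The case $c<s_-$ is symmetric.

*The row player does not rest.* Suppose rest is supported. Then $1+V\ge11/4$, so $2V\ge7/2$ and no action $(c,+)$ is supported. Also $s_+\ge1$, since otherwise $V=0$. Let $\lambda$ be the probability of not resting. Position $0$ has loss at most $236\lambda$, and $s_+$ has loss at least $1400(1-\lambda)$. Hence $\lambda>1/2$.

Let $c^*$ be the largest guess and put $s'=\max\{c^*-1,0\}<s_+$. Every guess $c$ satisfies $0\le s'-c+1\le2$. Against $(c,-)$, position $s'$ loses $(s'-c+1)^2$, whereas $s_+$ loses $(s_+-c+1)^2$ or at least $200$. So $s'$ is better by at least $1$ against every guess, and it is no worse against rest. Its advantage is at least $\lambda$, a contradiction.

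*The column player is at the end.* Some position is within $1$ of all guesses and so has loss at most $4$. Each supported $s$ therefore has loss below $5$ against some supported row action. It is then within $3$ of that guess and within $5$ of all guesses. On $[s_-,s_+]$, the column loss thus equals $\mathbb E(c\pm1-s)^2$, a quadratic in $s$ with leading coefficient one. An interior integer would beat one endpoint by at least $1$. Hence $s_+\le s_-+1$.

It follows that $V\le1/2$ and $1+V\ge2V+1/2$, so only actions $(c,+)$ are supported. Every guess is $s_-$ or $s_-+1$. If $s_-<L$, position $s_-+1$ beats $s_-$ by at least $1$ against each of them. Therefore $s_-=L$. ∎

## B Folding the Path

**Construction.** There are blocks $0,1,\dots,n$. Each has $48$ *slots*, indexed by a player, a track in $\{\pm1\}$, and an offset in $\{0,\dots,11\}$. A public *labeling* gives every slot of block $0$ the letter $0$, and every slot of the other blocks a letter in $\{1,\dots,K\}$. A *label* is a slot index together with a letter. A label may occur in many blocks.

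The unknown is an *order* $\pi=(\pi_0,\dots,\pi_n)$ of the blocks with $\pi_0=0$. Its *links* are the pairs $(\pi_{t-1},\pi_t)$. Offset $o$ of block $\pi_t$ has position $12t+o$, and $L=12n+11$. A row label and a column label are *adjacent* if they occur at positions at most $5$ apart. The two column labels at position $0$ are called *home*.

In the folded game, the column player chooses a column label. The row player chooses a row label and a sign, or rests on one of the two tracks. The *base losses* come from the table in Appendix A with three substitutions:

- offsets replace positions inside $\langle\cdot\rangle$;
- $\chi$ indicates non-adjacency;
- $s\ne0$ means that the column label is not home.

If the chosen tracks are $\tau$ and $\tau'$, we add $40000\tau\tau'$ to the row loss and subtract it from the column loss. Payoffs are the losses multiplied by $-\theta$, where $\theta=10^8\varepsilon\le10^{-5}$. They lie in $[-1,1]$. Repeating actions gives a $k\times k$ game for any $k\ge48(K+1)+2$.

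Let $I_\pi$ be the graph on blocks and labels that joins each block to its $48$ labels and to its neighbors in $\pi$. Call $\pi$ *good* if $I_\pi$ has no cycle of length at most $18$.

**Lemma B.1.** *If $\pi$ is good, every $\varepsilon$-equilibrium gives mass above $0.48$ to each of the two column labels at position $L$. These two labels determine $\pi_n$.*

*Proof.* *Trimming.* In units of loss, the regrets are at most $10^{-8}$ and all losses lie in an interval of length $10^5$. Delete the actions that are more than $1/8$ from optimal, and renormalize. Each player loses mass at most $8\cdot10^{-8}$, so each expected loss changes by at most $0.008$. The resulting pair $(x,y)$ is tight.

*Tracks are balanced.* Base losses lie in $[0,1400]$. If $\mathbb E\tau'>0.02$, the row player's track $-1$ has an advantage above $1600$, so $\tau=-1$ surely. This forces $\tau'=-1$ surely, a contradiction. The other three cases are alike. Every track therefore has mass in $[0.49,0.51]$, and no label has mass above $0.51$. Within a track, tightness applies to the base losses.

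*The supports are well connected.* Let $X$ and $Y$ be the supported row and column labels, and let $\lambda$ be the probability of not resting. Comparison with resting shows that each $u\in X$ is adjacent to all but $9/800$ of the mass of $y$. Any two labels of $X$ thus have at least two common neighbors in $Y$.

If $\lambda<3/4$, home has base loss at most $327$ and every other column label has at least $350$. Only home would be played. Pointing forward from position $0$ would then have base loss zero, which excludes resting. This contradiction gives $\lambda\ge3/4$.

Suppose a non-home $v\in Y$ has at most one neighbor in $X$. Its base loss is at least $1400(1-\lambda)+200(\lambda-0.51)\ge1400(1-\lambda)+48$. A label drawn from $y$, conditioned on the track of $v$, has expected base loss at most
$$1400(1-\lambda)+36+400\cdot\frac{9/800}{0.49}<1400(1-\lambda)+46.$$
This contradicts tightness. So every non-home $v\in Y$ has at least two neighbors in $X$.

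*Lifting.* An adjacency $uv$ is witnessed by a path of length $2$ or $3$ in $I_\pi$ whose interior consists of blocks. By goodness this path is unique. It selects one occurrence of $u$ and one of $v$.

A cycle of at most six adjacencies gives a closed walk of length at most $18$ in $I_\pi$. The edges of this walk form a tree. The walk visits each of its labels once, so it enters and leaves that label through the same block. Consecutive adjacencies on such a cycle therefore select the same occurrence of their common label.

We claim that the adjacencies between $X$ and $Y$ select just one occurrence of each label. If $v\in Y$ has neighbors $u\ne u'$ in $X$, a second common neighbor completes a four-cycle. Labels of block $0$ occur only once. Now let $u\in X$ lie outside block $0$ and have neighbors $v\ne v'$ in $Y$. Neither is home, so each has a neighbor in $X\setminus\{u\}$, and these neighbors have a common neighbor. Hence a path of length at most $4$ joins $v$ to $v'$ and avoids $u$. Adding $u$ completes a cycle of length at most six. This proves the claim.

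Move each supported label to its selected position, with home at position $0$, and forget the tracks. Supported labels are adjacent exactly when their new positions are within $5$. Supported actions therefore keep their base losses in the path game. Any action of the path game loses at least as much as the corresponding action on either track of the folded game, since nearby positions always carry adjacent labels. The lifted pair is thus tight.

By Lemma A.1, $Y$ consists of the two column labels at position $L$. Undoing the trimming gives the mass bound. Two blocks containing both labels would create a four-cycle in $I_\pi$. ∎

**What a query reveals.** If two offsets differ by at most $6$, adjacency is determined by the public labeling. Call each remaining pair of a row label and a column label a *bit*. A link $(a,b)$ *lights* the $J=120$ bits whose label of larger offset lies in $a$ and whose other label lies in $b$. A bit is an adjacency exactly when it is lit. In a good order, distinct links light disjoint sets.

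The mean of a payoff query depends on at most one bit, which shifts it by a vector of length at most $400\sqrt2\,\theta$. Put $\mu=600\theta$. Scaling and adding independent noise simulates a payoff query from one sample of $\mathcal N(\mu\mathbf 1\{\text{the bit is lit}\},1)$.

## C The Cost of Finding the Last Block

For $1\le i<j\le n$, the *switch* of $\pi$ at $(i,j)$ is
$$(\pi_0,\dots,\pi_{i-1},\ \pi_j,\dots,\pi_n,\ \pi_i,\dots,\pi_{j-1}).$$
It replaces two links by two others and changes the last block. It is undone by a switch.

**Lemma C.1.** *Consider a sequence of labelings and parameters $0<\rho\le4^{-J}$ and $d\ge1$, with $\bar m=\rho n\to\infty$. Assume the following.*

*(a) At least $e^{-\bar m}n!$ orders are good.*

*(b) At least half the switches of each good order are good.*

*(c) Delete each link of a good order independently with probability $\rho$. With probability $1-o(1)$, uniformly in the order, each label lies in at most $d$ blocks without a successor and at most $d$ blocks without a predecessor.*

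*Then naming the last block with probability $3/4$ on every good order needs $\Omega(\mu^{-2}(\bar m/d)^2\log(1/\rho))$ expected samples of bits, uniformly in $\mu>0$.*

*Proof.* Put $\gamma=4^{-J}/5$ and suppose a policy has expected cost at most $N$. Truncate it after $12N$ samples and take a majority over constantly many runs. This gives error at most $\gamma^2/32$ with $O(N)$ samples. Draw $\pi$ uniformly from the good orders.

**Step 1: from noise to exact queries.** Let $p=\rho^{1/J}\le1/4$ and $t=\lfloor2\mu^{-2}\log(1/(2p))\rfloor$. Let $P_0$ and $P_1$ be the laws of the first $t$ samples of an unlit and a lit bit. Let $\Phi$ be $P_0$ conditioned on a nonnegative sum. On that event $dP_1/dP_0\ge e^{-t\mu^2/2}\ge2p$. Hence
$$P_0=\tfrac12\Phi+\tfrac12\Phi_0,\qquad P_1=p\,\Phi+(1-p)\Phi_1$$
for some laws $\Phi_0,\Phi_1$. This holds trivially if $t=0$.

Form a random set $F$ containing each unlit bit with probability $1/2$ and each lit bit with probability $p$, independently. Call a link of $\pi$ *hidden* if all its bits lie in $F$. Links are hidden independently with probability $\rho$. Let $m$ be the number of hidden links and let $T$ be the set of the other links.

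Give a simulator $(T,F)$, which determines the value of every bit outside $F$. It generates the first $t$ samples of each bit from $\Phi$, $\Phi_0$ or $\Phi_1$, as appropriate. When the policy asks for sample $t+1$ of a bit, the simulator makes an *exact query*, which returns the link lighting that bit, if there is one. The simulation is perfect. Since $t+1\ge\mu^{-2}\log(1/p)$, it makes at most
$$Q=O\big(N\mu^2/\log(1/\rho)\big)$$
exact queries. Fix its randomness so that its error over $(\pi,F)$ is at most $\gamma^2/32$. It remains to show that $Q=\Omega(\bar m^2/d^2)$.

**Step 2: many hidden links must be found.** Join $(\pi,F)$ to $(\pi',F)$ if $\pi'$ is a good switch of $\pi$ and $F$ contains the bits of all four links involved. Joined pairs give the same $(T,F)$. They have equal probability, because their lit sets have equal size and differ only inside $F$.

A bit of an added link is either unlit under $\pi$ or belongs to a removed link. By (b), the expected degree is therefore at least $\frac12\binom n2\rho^24^{-J}\ge\gamma\bar m^2$.

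The runs at two joined pairs agree until one of them finds a link that the other order lacks. Their correct answers differ. We can thus charge each edge to an endpoint at which the simulator errs or finds one of the two removed links.

Put $h=\lfloor\gamma\bar m/4\rfloor$. Call a pair *bad* if the simulator errs or finds at least $h$ hidden links. A bad pair is charged at most $\binom m2$ edges, and any other pair at most $hm$. For large $\bar m$, Cauchy–Schwarz gives
$$\gamma\bar m^2\le\mathbb E[m^2\mathbf 1_{\rm bad}]+2h\bar m\le2\bar m^2\sqrt{\mathbb P(\text{bad})}+\gamma\bar m^2/2 .$$
So $\mathbb P(\text{bad})\ge\gamma^2/16$. At least $h$ hidden links are found with probability at least $\gamma^2/32$.

**Step 3: finding them is expensive.** Outside an event of probability $o(1)$, the set $T$ has the property in (c) and $\bar m/2\le m\le2\bar m$. Fix such a $T$ and any $F$. Exactly $m!$ orders extend $T$.

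A run up to its $h$th new hidden link is determined by the times and identities of the new links. Each identity has at most $d^2$ possibilities, by (c). Each such record fits at most $(m-h)!$ extensions. The number of good extensions on which $h$ hidden links are found is thus at most
$$\binom Qh d^{2h}(m-h)!\le f\,m!,\qquad f=\left(\frac{4eQd^2}{h\bar m}\right)^h .$$

Let $P_T$ be the law of $F$ when only the links of $T$ are lit. If $(\pi,F)$ gives $T$, then $\mathbb P(F\mid\pi)=2^{Jm}\rho^mP_T(F)$. The sets $F$ that hide no link of $T$ have total $P_T$-mass $(1-\rho)^{n-m}$. There are at most $\binom nm n!/m!$ sets $T$ with $m$ links missing. Using (a), the probability of finding $h$ hidden links is at most
$$o(1)+\frac{e^{\bar m}}{n!}\sum_{m\le2\bar m}\binom nm\frac{n!}{m!}\,f\,m!\,2^{Jm}\rho^m(1-\rho)^{n-m}\le o(1)+(e4^J)^{\bar m}f .$$
Since $h=\Theta(\bar m)$, this tends to zero if $Qd^2/\bar m^2$ is below a small universal constant. That would contradict Step 2. ∎

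*Proof of Proposition 3.2.* Take $K=n=\Theta(k)$ and give every slot of block $a$ the letter $a$. Each $I_\pi$ is a tree, so every order is good. Lemmas B.1 and C.1, with $\rho=4^{-J}$ and $d=1$, give $\Omega(k^2\varepsilon^{-2})$.

The coefficient of $\chi$ is the same for both players. Hence $Z$ depends on the column only through its track, its offset and whether it is home, which gives $26$ classes. The same holds for the matrix $R$ obtained from $C$ by setting $\chi=1$. Finally, $C-R$ equals $200\theta\sum_{l=-5}^5\mathbf 1\{c+l=s\}$ on backward rows, twice that on forward rows, and zero on resting rows. This is $200\theta$ times a sum of $22$ equality matrices. ∎

*Proof of Theorem 3.1.* **Lower bound.** Let $q$ be a large multiple of $4$, and set
$$K=q^{40},\qquad n=Kq/4,\qquad\rho=q^{-1/2},\qquad d=3\sqrt q .$$
We construct a labeling that satisfies (a)–(c).

For (a), fix the identity order and build $I_\pi$ one block and one slot at a time. Choose each letter uniformly among those whose label is at distance at least $18$ from the current block. Abort if a label is used more than $q$ times. Until then all degrees are at most $q$, so at most $q^{18}$ letters are excluded at any step.

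A label's multiplicity is dominated by $\mathrm{Bin}(n,2/K)$, which has mean $q/2$. The process therefore aborts with probability at most $48Ke^{-q/6}\le1/2$. Each completed outcome has probability at most $(K-q^{18})^{-48n}$. So the labelings with multiplicities at most $q$ that make the identity order good form a fraction at least
$$\tfrac12(1-q^{-22})^{48n}\ge\tfrac12e^{-24q^{19}}\ge e^{-\bar m}$$
of all labelings. By symmetry the same holds for every order. Averaging yields one labeling, with multiplicities at most $q$, that satisfies (a).

For (b), a switch adds the links $(\pi_{i-1},\pi_j)$ and $(\pi_n,\pi_i)$. A new cycle of length at most $18$ must use at least one of them. The rest of the cycle then puts two of $\pi_i,\pi_j,\pi_n$ within distance $18$ in $I_\pi$. At most $3nq^{19}=o(n^2)$ switches have this property.

For (c), each count is dominated by $1+\mathrm{Bin}(q,\rho)$. It exceeds $d$ with probability at most $e^{-\sqrt q/3}$. A union bound over the $O(K)$ labels applies.

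Now $\bar m/d=K/12$ and $\log(1/\rho)=(\log K)/80$. For large $k$ we can choose $q$ with $K=\Theta(k)$ and $48(K+1)+2\le k$. Lemmas B.1 and C.1 give $\Omega(\varepsilon^{-2}k^2\log k)$, and $\operatorname{rank}Z\le26$ as before. Bound (F1) in Appendix F supplies the confidence term and covers bounded $k$.

**Upper bound.** Sample each cell $O(\varepsilon^{-2}\log k)$ times and compute an equilibrium of the empirical game. With probability at least $1/2$, all estimates are within $\varepsilon/8$, so both regrets are at most $\varepsilon/4$. Verify the candidate, with risk $\delta2^{-l}$ at attempt $l$, and restart on rejection. The total error is at most $\delta$. Each attempt is accepted with probability at least $3/8$, which gives the stated expected cost. ∎

## D Proof of Theorem 4.1

**Bounded losses.** Choose $b=b(\varepsilon)\ge3$ so that clipping an observation to $[-b,b]$ changes its mean by at most $\varepsilon/50$. Convert a clipped observation $X$ into the loss $\ell=(b-X)/(2b)\in[0,1]$, and let $H$ be the matrix of mean losses. Put $\eta=\varepsilon/(100b)$ and $\beta=\eta/(4e)$. Then $H$ is entrywise within $\eta$ of $(b-G)/(2b)$. It has response entropy at most $D$ at scale $2\eta$.

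**One run.** Draw independent priorities $L_i$ for rows and $L'_j$ for columns, with $\mathbb P(L\ge t)=t^{-2}$ for $t\ge1$. Let $\Lambda$ and $\Lambda'$ be their sums, and put $w_i=L_i/\Lambda$. Play for $T=\lceil(\Lambda+\Lambda')/(\beta\eta^3)\rceil$ rounds, so that $\mathbb ET=O_\varepsilon(k)$.

In round $t$, draw $I_t\sim x_t$ and $J_t\sim y_t$ independently, and observe the loss $\ell_t$ of that cell. The row player starts at $x_1=w$ and sets
$$\hat\ell_t=\frac{\ell_t}{x_{t,I_t}}e_{I_t},\qquad x_{t+1}=\arg\min_{x\in\Delta_k,\ x\ge\eta w}\ \eta\langle x,\hat\ell_t\rangle+\Psi(x,x_t),$$
where $\Psi(u,x)=\sum_j[u_j/x_j-1-\log(u_j/x_j)]$. The column player does the same with its own priorities and the loss $1-\ell_t$. Let $\bar x,\bar y,\bar\ell$ be the time averages.

Fix a row $i$ and put $u=(1-\eta)e_i+\eta w$. Then $\Psi(u,w)\le\Lambda+k\log(1/\eta)\le\Lambda/\eta$. The three-point inequality for mirror descent gives
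$$\eta\langle x_t-u,\hat\ell_t\rangle\le\Psi(u,x_t)-\Psi(u,x_{t+1})+\sup_{z>0}\{\eta\ell_t(1-z)-(z-1-\log z)\}.$$
The supremum equals $\eta\ell_t-\log(1+\eta\ell_t)\le\eta^2/2$. Summing over rounds yields $\bar\ell\le T^{-1}\sum_t\langle u,\hat\ell_t\rangle+2\eta$.

The variable $\langle u,\hat\ell_t\rangle$ has conditional mean at most $(Hy_t)_i+\eta$. Its conditional second moment is at most $\sum_ju_j^2/x_{t,j}\le\Lambda/(\eta L_i)$. Chebyshev's inequality for the resulting martingale gives
$$\mathbb P\big((H\bar y)_i<\bar\ell-4\eta\ \big|\ \text{priorities}\big)\le\beta/L_i.\tag{1}$$

**The failure probabilities are summable.** Define
$$V_0=\{i:(H\bar y)_i<\bar\ell-4\eta\},\qquad V=\{i:(H\bar y)_i<\bar\ell-9\eta\}.$$
Put $p_i=\mathbb P(i\in V)$, which is at most $\beta$ by (1). Relabel the rows so that $p_1\ge p_2\ge\cdots$, and fix $U=\{1,\dots,m\}$.

Take a deterministic $2\eta$-cover of $\{(Hy)_U\}$. Let $\mathcal S$ be the family of sets $\{i\in U:f_i<\lambda-6\eta\}$, where $f$ is a center of the cover and $\lambda\in\eta\mathbb Z\cap[0,1]$. Then $\log|\mathcal S|\le D'm^{1/4}$ with $D'=D+\log(2/\eta)$. Rounding $\bar\ell$ down and approximating $(H\bar y)_U$ shows that some $S\in\mathcal S$ always satisfies $V\cap U\subseteq S\subseteq V_0$.

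The set $W=\{i\in U:L_i\ge m^{1/4}\}$ contains each element of $U$ independently with probability $m^{-1/2}$. By (1), $\mathbb E|V_0\cap W|\le m^{1/4}$. For fixed $S$ we have $\mathbb Ee^{-|S\cap W|}\le e^{-|S|/(2\sqrt m)}$. Jensen's inequality therefore gives
$$\mathbb E\max_{S\in\mathcal S}\left(\frac{|S|}{2\sqrt m}-|S\cap W|\right)\le\log|\mathcal S|.$$
Together these bounds give $mp_m\le\mathbb E|V\cap U|\le2(D'+1)m^{3/4}$. Hence $\sum_ip_i^8\le2(2D'+2)^8$.

**Averaging.** Perform $N=\lceil h/\eta\rceil$ independent runs, for an integer $h\ge8$. The probability that some row belongs to $V$ in at least $h$ runs is at most
$$\binom Nh\sum_ip_i^h\le\left(\frac{2e}\eta\right)^h\beta^{h-8}\sum_ip_i^8\le2^{1-h}\beta^{-8}(2D'+2)^8 .$$
This is at most $\delta/2$ for some $h=O_\varepsilon(\log(2D/\delta))$. The same argument applies to columns.

Let $\hat x,\hat y,v$ be the averages of $\bar x,\bar y,\bar\ell$ over the runs. With probability at least $1-\delta$, we have $(H\hat y)_i\ge v-10\eta$ for all $i$ and $(H^\top\hat x)_j\le v+10\eta$ for all $j$. Thus $\operatorname{Gap}_G(\hat x,\hat y)\le2b\cdot22\eta<\varepsilon$. ∎

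## E Proof of Proposition 4.3

For pairs $z=(x,y)$ and $z'=(x',y')$, define
$$G_z(i,j)=Z_{ij}+(Cy)_i-(C^\top x)_j,$$
$$\|z-z'\|=\max\{\|C(y-y')\|_\infty,\ \|C^\top(x-x')\|_\infty\}.$$
One query samples each term of $G_z(i,j)$, with total variance proxy at most $3.5$. A scan over $4k$ signed coordinates estimates $\|z-z'\|$. Direct expansion gives
$$\operatorname{Gap}_{G_z}(z)=R_1(z)+R_2(z),\qquad|\operatorname{Gap}_{G_z}-\operatorname{Gap}_{G_{z'}}|\le4\|z-z'\|.\tag{2}$$

Put $\eta=\varepsilon/21$. Maintain a list $z_1,\dots,z_m$, starting with one arbitrary pair, and write $z(g)=\sum_lg_lz_l$ for $g\in\Delta_m$. Repeat the following steps.

1. For each $g$ in a fixed finite $\eta$-net of $\Delta_m$ in the $\ell_1$ norm, find $\zeta_g$ with $\operatorname{Gap}_{G_{z(g)}}(\zeta_g)\le\eta$.
2. Estimate every $\|\zeta_g-z_l\|$ within $\eta$.
3. If all the estimates for some $g$ exceed $2\eta$, append that $\zeta_g$ to the list. Otherwise stop.

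Suppose all calls succeed. Listed pairs are then more than $\eta$ apart. Let $C'$ be the approximant of $C$, whose error is at most $\eta/4$. The vectors $(C'y_l,C'^\top x_l)$ are $\eta/2$-separated in a ball of radius $2$ and dimension at most $2r'$. The list therefore has at most $(1+8/\eta)^{2r'}$ entries. We abort if it grows longer, so the number of calls is $O_{\varepsilon,r'}(1)$ on every run.

At termination, each $g$ has an index $l(g)$ with $\|\zeta_g-z_{l(g)}\|\le3\eta$. Let $\phi_g(\lambda)$ be the continuous partition of unity on $\Delta_m$ proportional to $(2\eta-\|\lambda-g\|_1)_+$. By Brouwer's theorem, some $\lambda$ satisfies $\lambda=\sum_g\phi_g(\lambda)e_{l(g)}$. Finding it takes no queries. Output $z=\sum_g\phi_g(\lambda)\zeta_g$.

Then $\|z-z(\lambda)\|\le3\eta$, so $\|z-z(g)\|\le5\eta$ whenever $\phi_g(\lambda)>0$. For these $g$, (2) gives $\operatorname{Gap}_{G_z}(\zeta_g)\le21\eta$. The gap of a fixed matrix is convex in the pair. Hence $R_1(z)+R_2(z)\le21\eta=\varepsilon$. ∎

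## F Proof of Theorem 5.1

We use two results of Anonymous (2026) on zero-sum games with unit-variance Gaussian queries.

- **(F1)** For $\varepsilon\le1/8$, matrices of rank at most one need $\Omega(k\varepsilon^{-2}\log(1/\delta))$ expected queries (their Theorem 4.3).
- **(F2)** At $\varepsilon=1/16$, matrices with entries in $\{0,\pm\frac12,\pm1\}$ need $\Omega(k\log\log k)$ expected queries. This is the hard family of their Theorem J.1 and Corollary J.2 at that accuracy.

Both results transfer to our model. For $0<\nu\le1$, two queries to $G$ and independent noise simulate one query to the bimatrix game $(\nu G,-\nu G)$.

**Lemma F.1.** *If a structure has unbounded approximate rank, there is $\omega>0$ such that $\omega E$ is a difference of two members for every equality matrix $E$.*

*Proof.* For some $\eta>0$, members contain arbitrarily many rows that are pairwise more than $\eta$ apart in sup norm. Otherwise, replacing each row by a nearby row from a maximal separated set would bound the approximate rank.

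Partition $[-1,1]$ into intervals of length at most $\eta/4$. Given a large separated set of rows of a member $M$, pick a column $j_1$ on which two of them differ by more than $\eta$. Keep the largest subset whose entries in column $j_1$ lie in one interval. One of the two rows, say $i_1$, has its entry more than $\eta/4$ from that interval. Repeat inside the subset. This gives arbitrarily long sequences with $|M_{i_tj_t}-M_{i_uj_t}|>\eta/4$ for $u>t$.

Color each pair $t<u$ by the triple $(M_{i_tj_u},M_{i_tj_t},M_{i_uj_t})$, rounded to mesh $1/n$. Apply Ramsey's theorem and let $n\to\infty$ along a convergent subsequence. By closedness, there are constants $\alpha,\beta,\alpha'$ with $|\beta-\alpha'|\ge\eta/4$ such that the structure contains, in every size, the matrix $N$ with $\alpha$ above the diagonal, $\beta$ on it and $\alpha'$ below it. Taking $f$ and $g$ with positive integer values,
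$$N_{2f(i),\,2g(j)}-N_{2f(i)+1,\,2g(j)}=(\beta-\alpha')\mathbf 1\{f(i)=g(j)\}.\qquad∎$$

**Lemma F.2.** *A structure is not learnable if and only if, for some $\alpha>\beta$, it contains every matrix with entries in $\{\alpha,\beta\}$. In particular, transposition preserves learnability.*

*Proof.* The "if" direction is immediate. Suppose arbitrarily large sets are $\gamma$-shattered. By pigeonhole, we may take the levels of each set within $\gamma/2$ of a single level. Every bipartite graph is then realized by a member whose entries on edges exceed all its entries on non-edges by at least $\gamma$.

We use the induced bipartite Ramsey theorem (Diestel, 2017, Section 9.3). For every bipartite graph $P$ and number of colors, it gives a bipartite graph in which every edge coloring contains a monochromatic induced copy of $P$, with sides preserved.

Apply it once to edges and once to non-edges, coloring entries by intervals of length $1/n$. We obtain a member realizing the $n\times2^n$ pattern of all subsets, with edge entries within $1/n$ of some $\alpha_n$ and non-edge entries within $1/n$ of some $\beta_n$. Along a subsequence, $(\alpha_n,\beta_n)$ tends to some $(\alpha,\beta)$ with $\alpha-\beta\ge\gamma$. Closedness completes the proof. ∎

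**Lemma F.3.** *At any fixed scale $\kappa$, every $G\in[-3,3]^{k\times k}$ has response entropy $O(\log k)$. If $\mathcal Z$ is learnable, the zero-sum games of Proposition 4.3 with $Z\in\mathcal Z[r]$ have response entropy $O(1)$.*

*Proof.* Suppose the columns of $G$, restricted to $U$, have a $\kappa/2$-cover of size $N_U$. By Hoeffding's inequality, every mixture is within $\kappa/2$ on $U$ of an average of $O_\kappa(\log(2|U|))$ columns. The mixtures thus have a $\kappa$-cover whose size has logarithm $O_\kappa(\log(2|U|)\log N_U)$. The bound $N_U\le k$ proves the first claim.

Alon et al. (1997) show that a bounded class with finite fat-shattering dimension at every scale has, on any $m$ points and at any fixed radius, a sup-norm cover of size $\exp(O(\log^2(2m)))$. The columns of a bounded matrix of fixed rank have covers of constant size. Cover sizes multiply under sums, after dividing the radius among the summands. Hence $\log N_U=O(\log^2(2|U|))$, and $\log^3(2|U|)=O(|U|^{1/4})$. By Lemma F.2 the same argument applies to the transpose. ∎

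*Proof of Theorem 5.1.* **Upper bounds.** If $\mathcal C$ has bounded approximate rank, so does $\mathcal C[r]$. Apply Proposition 4.3, dividing the risk equally among its calls, and solve each zero-sum game by Theorem 4.1. Lemma F.3 gives total cost $O(k)$ when $\mathcal Z$ is learnable and $O(k\log\log k)$ in general. The third upper bound follows from Theorem 3.1.

**Lower bounds.** Every class contains the rank-one zero-sum games, so (F1) gives $\Omega(k)$.

If $\mathcal Z$ is not learnable, take $\alpha,\beta$ from Lemma F.2 and put $\nu=(\alpha-\beta)/4$. A matrix in (F2) has the form $G=-\mathbf 1\mathbf 1^\top+\frac12\sum_{l=1}^4N_l$ with zero-one matrices $N_l$. Each $M_l=\beta\mathbf 1\mathbf 1^\top+(\alpha-\beta)N_l$ belongs to $\mathcal Z$. Therefore
$$\nu G=\tfrac18\sum_{l=1}^4M_l-(\nu+\beta/2)\mathbf 1\mathbf 1^\top\in\mathcal Z[r].$$
Now (F2) gives $\Omega(k\log\log k)$ for $\varepsilon\le\nu/16$.

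If $\mathcal C$ has unbounded approximate rank, take $\omega$ from Lemma F.1 and let $\varepsilon\le\min\{10^{-13},\ \omega/(2\cdot10^{10})\}$. Each of the $22$ equality terms in Proposition 3.2 is a combination of two members of $\mathcal C$, with coefficients of magnitude at most one. Those games therefore lie in $\mathcal G_{44}(\mathcal C,\mathcal Z)\subseteq\mathcal G_r(\mathcal C,\mathcal Z)$, which gives $\Omega(k^2)$. ∎
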